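# The Computational Cost of Efficient Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations arrive in a stream, and the goal is an asymptotically efficient estimator of a counterfactual mean that is updated as they arrive. The online one-step estimator of van der Laan and Lendle (2014) provides one, but in a nonparametric model its cost per observation grows like a power of the sample size. We determine how much of this cost is unavoidable.

Suppose that $k$ features approximate the inverse propensity score and the outcome regression with errors $k^{-\alpha}$ and $k^{-\beta}$, where $\alpha+\beta>1/2$, and that evaluating a feature takes one step. Up to logarithmic factors, efficient estimation from $n$ observations takes worst-case time $n^\tau$, where

$$
\tau=\max\left\{1,\ \frac{\alpha+\beta+3/2}{2(\alpha+\beta)},\ \frac{1+2\max(\alpha,\beta)}{2(\alpha+\beta)}\right\}.
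$$

The upper bound is attained by a multilevel online one-step estimator built from stochastic gradient descent. The lower bound uses no complexity conjecture and applies to every root-$n$ consistent estimator, online or not.

For nuisance functions in a reproducing kernel Hilbert space accessed through random features, the answer is $n^{5/4}$, with no condition on the covariate distribution. Estimating the outcome regression at the customary rate $n^{-1/4}$ requires time $n^{3/2}$. Efficient inference is thus polynomially cheaper than the learning step on which it is usually based.

## 1 Introduction

This article is about the amount of computation that semiparametric efficiency requires. Van der Laan and Lendle (2014) introduced the online one-step estimator, which scores each new batch with nuisance estimates built from earlier batches. It is efficient when those estimates are consistent and the average second order remainder is $o_P(n^{-1/2})$. In a nonparametric model this forces the nuisance estimates to grow with $n$. Those authors observed that a fixed cost per batch might therefore be incompatible with good statistical behavior, and they left the trade-off to the user.

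We determine this trade-off for their main example, the counterfactual mean. With $k$ features the approximation bias is $k^{-(\alpha+\beta)}$, so $k$ must be about $n^{1/(2\alpha+2\beta)}$. Merely evaluating such a fit at every observation takes $nk$ steps. We show that the true cost is the $n^\tau$ of the abstract, which is smaller by a power of $n$ throughout the range $\alpha+\beta>1/2$. There are three consequences.

- If $\alpha+\beta>3/2$ and $\min(\alpha,\beta)>1/2$, bounded average time per observation suffices to come arbitrarily close to efficiency. If either inequality is strictly reversed, it does not suffice even for root-$n$ consistency.
- As $\alpha+\beta$ decreases to the statistical threshold $1/2$, the necessary time rises to $n^2$.
- For kernel models with random features the cost is $n^{5/4}$, while learning the outcome regression to accuracy $n^{-1/4}$ costs at least $n^{3/2}$, both up to logarithms.

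The estimator trains its largest fits on very few observations. These fits are inaccurate, but their errors are independent and nearly isotropic, so they almost cancel in the remainder. The large fits are also evaluated only occasionally, to correct the bias of smaller ones. For the lower bound, we construct confounding that is spread evenly over all pairs of features.

### 1.1 Organization of the article

Section 2 defines the estimation problem, the cost of an estimator, and two statistical models. Section 3 presents the multilevel online one-step estimator for a general pathwise differentiable parameter. Section 4 applies it to the counterfactual mean. Section 5 proves the matching lower bound and compares it with the cost of learning a nuisance function. Section 6 is a discussion. Two proofs are in the Appendix.

### 1.2 Review of literature on computation and efficient estimation

For the counterfactual mean under Hölder smoothness, Robins et al. (2009) showed that root-$n$ estimation is impossible below the threshold that corresponds to $\alpha+\beta=1/2$. Liu et al. (2017) attain efficiency above it with higher order influence functions. Newey and Robins (2018) proposed fitting the two nuisance functions on separate subsamples, with a series fit of the inverse propensity score, and we adopt both devices. That a quadratic functional can be estimated from fewer observations than its argument goes back to Bickel and Ritov (1988); see also Kong and Valiant (2018).

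Telescoping over approximations of increasing cost is the multilevel Monte Carlo method of Heinrich (2001) and Giles (2008). Our covariance bound for averaged stochastic gradient descent (SGD) follows the approach of Polyak and Juditsky (1992), Bach and Moulines (2013) and Jain et al. (2018). Scalable kernel regression reaches error $n^{-1/4}$ in time about $n^{3/2}$ (Rudi et al., 2017; Carratino et al., 2018), which is then also the cost of a one-step estimator built from it.

Lower bounds are known for regression under limits on the attributes read (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012), on kernel evaluations (Fernandez et al., 2019), and on memory (Quan and Lin, 2022). They do not give lower bounds for a smooth functional, which need not require an accurate regression. We know of no earlier superlinear lower bound on the time needed for efficient estimation of such a functional in these models.

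Our lower bound embeds a noisy version of the Forrelation problem from quantum query complexity (Aaronson, 2010; Aaronson and Ambainis, 2018) in a confounded study. We analyze it by Gaussian interpolation, a tool applied to Forrelation by Bansal and Sinha (2021).

## 2 Formulation of the estimation problem and its cost

Let $O_1,O_2,\ldots$ be i.i.d. with distribution $P_0\in\mathcal M$. Write $P_0f=\int f\,dP_0$, and let $P_n$ be the empirical distribution. Let $\psi_0$ be a real pathwise differentiable parameter whose efficient influence curve $D^*(\eta_0)$ depends on a nuisance parameter $\eta_0$. Denote the one-step summand and its remainder by

$$
F(\eta)=\Psi(\eta)+D^*(\eta),\qquad R(\eta)=P_0F(\eta)-\psi_0,
$$

and put $F_0=F(\eta_0)$. For an estimator $\psi_n$, define

$$
\mathcal E_n=\sup_{P_0\in\mathcal M}n\,E(\psi_n-P_nF_0)^2 .
$$

We call $\psi_n$ *efficient* if $\mathcal E_n\to0$. This is a uniform version of asymptotic linearity with influence curve $D^*(\eta_0)$. In the example we use the efficient influence curve of the nonparametric model.

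**Definition 1** *The time of an estimator is the number of its arithmetic operations, random draws and feature evaluations. An estimator is online if it accesses each observation only on arrival, does not know the final sample size, and can report its current value after any observation.*

In the lower bounds we count only feature evaluations. The estimator may then visit observations in any order, choose evaluations adaptively and at random, and use unlimited memory and arithmetic.

### 2.1 The counterfactual mean

Let $O=(W,A,Y)$, with $A\in\{0,1\}$ and $|Y|\le1$. Define

$$
Q_0(W)=E(Y\mid A=1,W),\qquad H_0(W)=\frac1{P_0(A=1\mid W)},\qquad \psi_0=P_0Q_0 .
$$

We assume $H_0\le B$, where the fixed number $B$ exceeds a suitable absolute constant. Put $\langle f,h\rangle=P_0\{Af(W)h(W)\}$. The corresponding norm $\|\cdot\|$ is equivalent to the $L^2(P_0)$ norm. For $\eta=(Q,H)$,

$$
F(\eta)(O)=Q(W)+AH(W)\{Y-Q(W)\},\qquad R(\eta)=-\langle H-H_0,\ Q-Q_0\rangle. \tag{1}
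$$

An estimator sees $A$ and $Y$, and accesses $W$ by evaluating its features one at a time. We identify $W$ with its collection of features. Their joint distribution is unknown. The Euclidean norm is written $|\cdot|$.

**The series model $\mathcal M(\alpha,\beta)$.** The features are $X_1,X_2,\ldots$, and $\phi_k=(X_1,\ldots,X_k)^\top$. For every power of two $k$ we require

$$
|\phi_k|^2\le Bk,\qquad P_0(A\phi_k\phi_k^\top)\succeq I/B.
$$

We also require that the $\langle\cdot,\cdot\rangle$-projections $H_k,Q_k$ of $H_0,Q_0$ onto the span of $\phi_k$ are bounded by $B$, with

$$
\|H_k-H_0\|\le Bk^{-\alpha},\qquad \|Q_k-Q_0\|\le Bk^{-\beta}.
$$

Conditions of this type are standard in series estimation. We assume $\alpha,\beta>0$ and $\alpha+\beta>1/2$.

**The kernel model $\mathcal K$.** The features are the values of a measurable function $X(\omega)$, $\omega\in[0,1]$, with $|X(\omega)|\le1$. Each of $H_0$ and $Q_0$ has the form

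$$
\int_0^1\rho(\omega)X(\omega)\,d\omega,\qquad \int_0^1\rho^2\le B^2.
$$

This places them in a ball of the reproducing kernel Hilbert space generated by the features. Gaussian, Laplace and Matérn kernels have such representations in every dimension (Rahimi and Recht, 2007). For this model we set $\alpha=\beta=1/2$.

In both models, write

$$
s=\alpha+\beta,\qquad \kappa=\max\{s+3/2,\ 1+2\alpha,\ 1+2\beta\}, \tag{2}
$$

so that $\tau=\max\{1,\kappa/(2s)\}$. Constants $c,C>0$ depend only on the fixed constants of the model and may change from line to line.

## 3 Multilevel online one-step estimator

In this section the target parameter is general, and $s,\kappa$ are any positive numbers. Suppose we have learners of levels $l=0,1,\ldots$. The level $l$ learner makes one pass over $m_l$ observations and returns $\hat\eta_l$. The sequence $m_l$ is nondecreasing, $m_0=1$, and $\hat\eta_0$ is a fixed value. Every run of a learner uses fresh auxiliary randomness. The estimator has two parts, which run on the same stream.

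**A running average at a low level.** Choose integers $\ell_j$ with $\ell_0=0$ and $\ell_j-\ell_{j-1}\in\{0,1\}$. Batch $j\ge1$ contains $m_{\ell_j}$ observations and trains the learner of level $\ell_j$. Its observations are scored with the fit from batch $j-1$, or with $\hat\eta_0$ if $j=1$. Let $\eta^{(t)}$ be the fit that scores $O_t$, and let $\ell(t)$ be its level.

**Occasional corrections at higher levels.** For $l\ge1$, let $p_l$ be the least power of two that is at least $\max(6m_l,\ 4^{sl}/l^4)$. Divide the stream into periods of length $p_l$. Starting at the midpoint of each period, train $\hat\eta_l$, then train $\hat\eta_{l-1}$, and then average

$$
F(\hat\eta_l)-F(\hat\eta_{l-1})
$$

over the next $m_l$ observations. Let $\bar\Delta_{l,n}$ be the mean of these averages over the $\lfloor n/p_l\rfloor$ completed periods.

The multilevel online one-step estimator is

$$
\psi_n=\frac1n\sum_{t=1}^nF(\eta^{(t)})(O_t)+\sum_{l:\,p_l\le n}w_{l,n}\bar\Delta_{l,n},
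\qquad w_{l,n}=\frac{\#\{t\le n:\ell(t)<l\}}n. \tag{3}
$$

The first term is an ordinary online one-step estimator. Its bias may be much larger than $n^{-1/2}$, and the second term removes it.

**Theorem 1**

**Assumptions:** *For some $\varepsilon>0$, uniformly in $l\ge0$ and $P_0\in\mathcal M$:*

- *(A1) $E\,R(\hat\eta_l)^2\le C4^{-sl}$ and $E\,P_0\{F(\hat\eta_l)-F_0\}^2\le Cm_l4^{-sl}$;*
- *(A2) $m_l4^{-sl}\le C2^{-\varepsilon l}$;*
- *(A3) training $\hat\eta_l$ and evaluating $F(\hat\eta_l)$ at $m_l$ observations takes time at most $C2^{\kappa l}$.*

**Conclusion:** *The estimator (3) is online and satisfies*

$$
\mathcal E_n\le\frac Cn\sum_{t=1}^n\frac1{(1+\ell(t))^2}. \tag{4}
$$

*It is therefore efficient whenever $\ell(t)\to\infty$, however slowly. The time needed to process $n$ observations and report $\psi_n$ is at most*

$$
Cn2^{\kappa\ell(n)}+
\begin{cases}
Cn,&\kappa<2s,\\
Cn^{\kappa/(2s)}(\log n)^C,&\kappa\ge2s.
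\end{cases} \tag{5}
$$

**Estimation of the asymptotic variance:** *If $\ell(t)\to\infty$, then $n^{-1}\sum_tF(\eta^{(t)})(O_t)^2-\psi_n^2$ converges in probability to $P_0D^*(\eta_0)^2$.*

### 3.1 Proof of Theorem 1

Put $r_l=E\,R(\hat\eta_l)$, so that $|r_l|\le C2^{-sl}$. Since $r_\ell=-\sum_{l>\ell}(r_l-r_{l-1})$, we have the exact expansion

$$
\begin{aligned}
\psi_n-P_nF_0={}&\frac1n\sum_{t=1}^n\left[\{F(\eta^{(t)})-F_0\}(O_t)-r_{\ell(t)}\right]\\
&+\sum_{l:\,p_l\le n}w_{l,n}\{\bar\Delta_{l,n}-(r_l-r_{l-1})\}
-\sum_{l:\,p_l>n}w_{l,n}(r_l-r_{l-1}).
\end{aligned} \tag{6}
$$

Consider the contribution of batch $j$ to the sum over $t$. Let $\ell=\ell_{j-1}$, and let $n_j\le m_{\ell+1}$ be the number of its observations received so far. The contribution has mean zero. By conditioning on the fit and applying (A1) and (A2), its variance is at most

$$
C(n_j^2+n_jm_\ell)4^{-s\ell}\le Cn_j2^{-\varepsilon\ell}.
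$$

It depends only on batches $j-1$ and $j$, so nonadjacent contributions are independent. Hence the first term of (6) has second moment at most $Cn^{-2}\sum_t2^{-\varepsilon\ell(t)}$.

By (A2), $p_l\le C4^{sl}/l^4$. The averages from different periods of level $l$ are independent, with mean $r_l-r_{l-1}$. Adding and subtracting $F_0$, and using (A1) and $m_{l-1}\le m_l$, shows that each has second moment at most $C4^{-sl}$. Thus

$$
\begin{aligned}
\operatorname{sd}(\bar\Delta_{l,n})&\le C2^{-sl}\sqrt{p_l/n}\le Cl^{-2}n^{-1/2}&&\text{if }p_l\le n,\\
|r_l-r_{l-1}|&\le C2^{-sl}\le Cl^{-2}n^{-1/2}&&\text{if }p_l>n.
\end{aligned}
$$

By Minkowski's inequality, the last two terms of (6) have $L^2$ norm at most

$$
\frac C{\sqrt n}\sum_{l\ge1}\frac{w_{l,n}}{l^2}
\le\frac C{\sqrt n}\cdot\frac1n\sum_{t=1}^n\frac1{1+\ell(t)}.
$$

Jensen's inequality now gives (4).

The running average accounts for the first term of (5). By time $n$, level $l$ has started at most $2n/p_l$ corrections, and none if $p_l>2n$. The corrections therefore cost at most

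$$
Cn\sum_{l:\,p_l\le2n}l^4\,2^{(\kappa-2s)l}.
$$

The sum is bounded if $\kappa<2s$. Otherwise use that all its terms have $l\le C\log n$ and $4^{sl}\le2nl^4$. Since the periods are powers of two, a binary counter schedules them in constant average time. Evaluating (3) takes $O(\log n)$ further steps. This proves (5).

Finally, (A1) and (A2) give $n^{-1}\sum_tE\{F(\eta^{(t)})(O_t)-F_0(O_t)\}^2\to0$. The variance statement follows from the law of large numbers. □

**Remark** Suppose that $|R(\eta)|$ and $P_0\{F(\eta)-F_0\}^2$ are at most $C\|\eta-\eta_0\|^2$. Suppose also that a learner with $k$ parameters attains $E\|\hat\eta-\eta_0\|^4\le Ck^{-4a}$ from $k^{1+2a}$ observations, at cost $O(k)$ per update or evaluation. If $a>1$, Theorem 1 applies with $s=2a$ and $\kappa=2+2a<2s$, and gives efficiency in essentially linear time. The next section uses the bilinear remainder (1) to do better.

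## 4 Example: Fast online efficient estimation of the counterfactual mean

Let $s,\kappa$ be as in (2), and note that $1<\kappa-1<2s$. Take $\hat\eta_0=(0,0)$. At level $l\ge1$, set

$$
k=2^l,\qquad m=\lceil k^{\kappa-1}\rceil,\qquad m_l=4m.
$$

Each nuisance function is fitted on its own $2m$ observations, as follows.

In the series model, put $\phi=\phi_k$ and $\lambda=0$. In the kernel model, draw independent uniform $\omega_1,\ldots,\omega_k$, separately for each fit, and put $\phi=(X(\omega_1),\ldots,X(\omega_k))^\top$ and $\lambda=1$. In both cases

$$
|\phi|^2\le Bk,\qquad M:=P_0(A\phi\phi^\top)+\lambda I\succeq I/B.
$$

To estimate $f_0=H_0$, use the response $V=1$. To estimate $f_0=Q_0$, use $V=AY$. In either case $P_0(V\phi)=\langle f_0,\phi\rangle$. Start from $\theta_0=0$, set $\gamma=1/(24B^2k)$, and iterate

$$
\theta_t=\theta_{t-1}+\gamma\left[\{V_t-A_t\phi(W_t)^\top\theta_{t-1}\}\phi(W_t)-\lambda\theta_{t-1}\right]. \tag{7}
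$$

The fit is $\hat f=\phi^\top\bar\theta$, where $\bar\theta=m^{-1}\sum_{t=m}^{2m-1}\theta_t$. The following lemma is proved in the Appendix.

**Lemma 1** *Let $\theta^*=M^{-1}\langle f_0,\phi\rangle$ and $\Xi=\max(1,\|\phi^\top\theta^*\|_\infty)$. Conditionally on the choice of $\phi$,*

$$
E(\bar\theta-\theta^*)(\bar\theta-\theta^*)^\top\preceq C\,\Xi^2M^{-1}/m.
$$

**Theorem 2**

**Assumptions:** *The model is $\mathcal M(\alpha,\beta)$ or $\mathcal K$.*

**Conclusion:** *The learners (7) satisfy (A1)–(A3). Consequently there is an efficient online estimator with time $O(n^\tau(\log n)^C)$. In the kernel model $\tau=5/4$.*

*If $\alpha+\beta>3/2$ and $\min(\alpha,\beta)>1/2$, efficiency is attainable in time $O(nb_n)$ for every sequence $b_n\to\infty$. In that case, for every $\epsilon>0$, there is also an online estimator with time $O(n)$ and $\limsup_n\mathcal E_n\le\epsilon$.*

### 4.1 Proof of Theorem 2

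Assumption (A2) holds because $\kappa-1<2s$. Each update or evaluation takes $O(k)$ steps, and $km\le2k^\kappa$, so (A3) holds. It remains to verify (A1).

Write $\hat f-f_0=d+e$, where $d=\phi^\top\theta^*-f_0$ and $e=\phi^\top(\bar\theta-\theta^*)$. Subscripts $H$ and $Q$ indicate the function being fitted. We claim that

$$
E\Xi^2\le C,\qquad E\|d_H\|^2\le Ck^{-2\alpha},\qquad E\|d_Q\|^2\le Ck^{-2\beta}. \tag{8}
$$

In the series model this holds by assumption. In the kernel model, $\theta^*$ minimizes

$$
J(\theta)=\|\phi^\top\theta-f_0\|^2+|\theta|^2.
$$

The choice $\theta_j=\rho(\omega_j)/k$ makes $\phi^\top\theta$ an unbiased Monte Carlo approximation of $f_0$, and gives $EJ(\theta^*)\le2B^2/k$. Since $\|\phi^\top\theta^*\|_\infty^2\le k|\theta^*|^2$, (8) follows.

For any fixed square integrable $h$, Bessel's inequality gives $\langle h,\phi\rangle^\top M^{-1}\langle h,\phi\rangle\le\|h\|^2$. Lemma 1 and (8) therefore imply, for almost every $w$,

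$$
E\langle e,h\rangle^2\le\frac{C\|h\|^2}m,\qquad E\,e(w)^2\le\frac{Ck}m,\qquad E(\hat f-f_0)(w)^2\le C. \tag{9}
$$

By (1),

$$
-R(\hat\eta_l)=\langle d_H,d_Q\rangle+\langle d_H,e_Q\rangle+\langle e_H,d_Q+e_Q\rangle.
$$

The two fits are independent. Apply Cauchy–Schwarz to the first term and, conditionally on the other fit, the first bound of (9) to the remaining terms. This gives

$$
E\,R(\hat\eta_l)^2\le C\left(k^{-2s}+\frac{k^{-2\alpha}+k^{-2\beta}}m+\frac k{m^2}\right)\le Ck^{-2s}.
$$

The last step uses $m\ge\max(k^{2\alpha},k^{2\beta},k^{s+1/2})$.

Next,

$$
F(\hat\eta_l)-F_0=(1-AH_0)(\hat Q-Q_0)+A(Y-Q_0)(\hat H-H_0)-A(\hat H-H_0)(\hat Q-Q_0).
$$

For the product term, use independence and the last bound of (9). We obtain

$$
E\,P_0\{F(\hat\eta_l)-F_0\}^2\le C(k^{-2\alpha}+k^{-2\beta}+k/m)\le Cmk^{-2s}.
$$

This proves (A1). The condition $\kappa<2s$ is equivalent to $s>3/2$ and $\min(\alpha,\beta)>1/2$. The conclusions follow from Theorem 1 by letting $\ell(t)$ diverge slowly enough, or by stopping it at a large constant. □

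**Remark** The exponent $5/4$ also bounds the number of kernel evaluations for an arbitrary kernel $K$ with $K(w,w)\le1$, when both nuisance functions have norm at most $B$ in its Hilbert space $\mathcal H$. Retain $k$ fresh covariates $W_1,\ldots,W_k$. Let $\phi$ be $\sqrt k$ times an $\mathcal H$-orthonormal basis of the span of the $K(\cdot,W_i)$, and take $\lambda=1$. Then $|\phi|^2\le k$. If $f_{(i)}$ is the $\mathcal H$-projection of $f_0$ onto the span of the first $i$ of these functions, then

$$
\sum_{i=1}^k(f_0-f_{(i-1)})(W_i)^2\le\sum_{i=1}^k\|f_{(i)}-f_{(i-1)}\|_{\mathcal H}^2\le B^2.
$$

So some $f_{(i-1)}$ has expected squared error at most $B^2/k$, and again $EJ(\theta^*)\le2B^2/k$. The rest of the proof is unchanged. A level costs $O(km)$ kernel evaluations, although it uses more arithmetic.

## 5 Lower bound for all estimators

**Theorem 3**

**Assumptions:** *The model $\mathcal M$ is $\mathcal M(\alpha,\beta)$ or $\mathcal K$. The estimator $\psi_n$ receives all $(A_i,Y_i)$, $i\le n$, and makes at most $T$ feature evaluations, where $n\le T\le n^2$.*

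**Conclusion:** *Uniformly over such estimators,*

$$
\sup_{P_0\in\mathcal M}P_0\left(|\psi_n-\psi_0|\ge\frac{c\,T^{-s/\kappa}}{(\log n)^6}\right)\ge\frac12-o(1).
$$

*In particular, if $\kappa>2s$, every estimator with $\sqrt n(\psi_n-\psi_0)=O_P(1)$ uniformly over $\mathcal M$ needs time at least $n^\tau/(\log n)^C$.*

Theorems 2 and 3 also give the trade-off between time and accuracy. For $n\le T\le n^2$, the minimax root mean squared error in time $O(T)$ is, up to logarithmic factors,

$$
n^{-1/2}+T^{-s/\kappa}.
$$

For the upper bound, stop the online estimator when its budget is spent. The term $n^{-1/2}$ is already necessary when $Q_0$ is an unknown constant.

### 5.1 A family of confounded distributions

Let $L=\log n$, and let $k$ be the least power of two with $k^\kappa\ge TL^4$. Thus $n^c\le k\le n^C$. Let $U$ be the $k\times k$ Sylvester–Hadamard matrix divided by $\sqrt k$. It is symmetric, with

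$$
U^2=I,\qquad \operatorname{tr}U=0,\qquad |U_{ij}|=k^{-1/2}.
$$

Put $\Sigma_0=(I+U/2)^{-1}$. Its eigenvalues are $2/3$ and $2$.

For $g,g'\in\mathbb R^k$ with $|g|^2,|g'|^2\le2k$, define

$$
\mu=k^{-\alpha-1/2}g,\qquad v=k^{-\beta-1/2}g',\qquad x=x_0+Z_1\mu+Z_2v,
$$

where $x_0\sim N(0,\Sigma_0)$ and $Z_1,Z_2\sim N(0,1)$ are independent. The law of $x$ is $\nu=N(0,\Sigma)$, with $\Sigma=\Sigma_0+\mu\mu^\top+vv^\top$. For large $n$ we have $\Sigma\preceq3I$. Put

$$
u_1(x)=E(Z_1/L\mid x)=\mu^\top\Sigma^{-1}x/L,\qquad u_2(x)=E(Z_2/L\mid x)=v^\top\Sigma^{-1}x/L.
$$

Define a signed measure for $(x,A,Y)$ by

$$
P^\sharp h=\tfrac12E\{(1+Z_1/L)\,h(x,0,0)\}+\tfrac14\sum_{y=\pm1}E\{(1+yZ_2/L)\,h(x,1,y)\}. \tag{10}
$$

Replacing $Z_i/L$ by $u_i(x)$ leaves (10) unchanged. We turn it into a probability distribution in two ways.

- Obtain $P'$ by conditioning the expectations in (10) on $|Z_1|,|Z_2|\le L$.
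- Obtain $P$ by replacing $Z_i/L$ with $u_i(x)$ and then conditioning on $x\in\mathcal X$, where
$$
\mathcal X=\{x:\ \max_j|x_j|\le L,\ \ |x|^2\le6k,\ \ |u_1(x)|\le\tfrac12,\ \ |u_2(x)|\le\tfrac12\}.
$$

Both are probability distributions, because the conditioning events are symmetric and the weights are nonnegative on them. Each $u_i(x)$ is Gaussian with variance at most $L^{-2}$. Gaussian and chi-square tail bounds show that the complement of either event has probability at most $e^{-cL^2}$. By Cauchy–Schwarz, both distributions are within $e^{-cL^2}$ of $P^\sharp$ in total variation. Hence

$$
\operatorname{TV}(P^{\otimes n},P'^{\otimes n})=o(1), \tag{11}
$$

uniformly in $g,g'$. We use $P$ as the true distribution and $P'$ to analyze the estimator.

Let $\nu_{\mathcal X}$ be $\nu$ conditioned on $\mathcal X$. Under $P$, each arm has probability $1/2$. The treated covariates have law $\nu_{\mathcal X}$ and the untreated ones have law $(1+u_1)\nu_{\mathcal X}$. Therefore

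$$
H_0=2+u_1,\qquad Q_0=u_2,\qquad \psi_0=\tfrac12\int u_1u_2\,d\nu_{\mathcal X}.
$$

Let $\Gamma$ be the $2\times2$ matrix $(\mu,v)^\top\Sigma_0^{-1}(\mu,v)$, which tends to zero. The Woodbury identity gives $(\mu,v)^\top\Sigma^{-1}(\mu,v)=I-(I+\Gamma)^{-1}$. Thus

$$
\psi_0=\frac{\Gamma_{12}}{2L^2\det(I+\Gamma)}+O(e^{-cL^2}),\qquad \Gamma_{12}=k^{-s-1}g^\top(I+U/2)g'. \tag{12}
$$

**Membership in the series model.** Set $X_1=1$ and $(X_{k+1},\ldots,X_{2k})=x$, and let all other features be independent fair signs. For every power of two $j$ we have $|\phi_j|^2\le4j$. The law $\nu_{\mathcal X}$ has mean zero and covariance $\Sigma+o(1)$ in operator norm, so $P(A\phi_j\phi_j^\top)\succeq I/4$. For $j\le k$, the projections are $H_j=2$ and $Q_j=0$, with errors at most $k^{-\alpha}$ and $k^{-\beta}$ for large $n$. For $j\ge2k$ they equal $H_0$ and $Q_0$. Hence $P\in\mathcal M(\alpha,\beta)$.

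**Membership in the kernel model.** Set $X(\omega)=1$ on $[0,1/2]$. Divide $(1/2,1]$ into $k$ equal intervals, and set $X(\omega)=x_j/L$ on the $j$th. Then $H_0$ is represented by $\rho=4$ on $[0,1/2]$ and $\rho=2k(\Sigma^{-1}\mu)_j$ on the $j$th interval. Since $\alpha=1/2$,

$$
\int\rho^2=8+2k|\Sigma^{-1}\mu|^2\le17.
$$

The same calculation applies to $Q_0$. Hence $P\in\mathcal K$.

In either model, one feature evaluation reveals at most one coordinate of $x$ for one observation.

### 5.2 Reduction to noisy measurements

Put $\delta=2Lk^{-\alpha-1/2}$ and $\delta'=2Lk^{-\beta-1/2}$. A *measurement* at index $j$ returns

$$
y=\delta g_j+\xi,\qquad y'=\delta'g'_j+\xi', \tag{13}
$$

where $\xi,\xi'$ are fresh independent standard normal variables.

An estimator that makes $T$ feature evaluations under $P'$ can be simulated with $T$ measurements, without knowledge of $g,g'$. Indeed, the law of $(A,Y,Z_1,Z_2)$ under $P'$ does not depend on $g,g'$, so the simulator draws it for each observation. It also draws an independent $\tilde x\sim N(0,\Sigma_0-I/2)$ for each observation. When coordinate $j$ of that observation is first requested, the simulator makes a measurement at $j$ and returns

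$$
\tilde x_j+\frac{Z_1y+Z_2y'}{2L}+\xi'',\qquad \xi''\sim N\left(0,\ \frac12-\frac{Z_1^2+Z_2^2}{4L^2}\right).
$$

The variance is nonnegative because $|Z_i|\le L$. The returned value is $\tilde x_j+Z_1\mu_j+Z_2v_j$ plus fresh $N(0,1/2)$ noise, as required. Repeated requests receive the stored answer, and the other features are generated directly.

For $\varrho\in[-1,1]$, let $\pi_\varrho$ be the jointly Gaussian prior under which $g$ and $g'$ are standard and $E(gg'^\top)=\varrho U$. Under $\pi_{\pm1}$ we have $g'=\pm Ug$.

**Lemma 2** *For any randomized procedure that makes $T$ adaptive measurements, the total variation distance between its transcripts under $\pi_1$ and $\pi_{-1}$ is at most*

$$
C\sqrt{\log k}\ \min\left\{\frac{T\delta\delta'}{\sqrt k},\ \delta\sqrt T,\ \delta'\sqrt T\right\}.
$$

**Proof.** Let $j_t$ be the index of measurement $t$. Let $\chi\in[0,1]$ be a function of the transcript, and put $f(g,g')=E(\chi\mid g,g')$. This function is smooth with bounded derivatives. The Gaussian interpolation formula (Price, 1958) states that

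$$
\frac d{d\varrho}E_{\pi_\varrho}f=\sum_{i,j}U_{ij}\,E_{\pi_\varrho}\frac{\partial^2f}{\partial g_i\,\partial g'_j}.
$$

Even with adaptive indices, the likelihood of the transcript is a function of $g$ times a function of $g'$. The scores for $g_i$ and $g'_j$ are $\delta\sum_{t:j_t=i}\xi_t$ and $\delta'\sum_{t:j_t=j}\xi'_t$. Consequently

$$
\frac d{d\varrho}E_{\pi_\varrho}f=\delta\delta'E(\chi S),\qquad S=\sum_{t,u\le T}U_{j_tj_u}\xi_t\xi'_u. \tag{14}
$$

Put $N_t(j)=\sum_{u\le t}U_{j_uj}\xi_u$, and define $N'_t(j)$ in the same way from $\xi'$. Then $S$ is the sum of the martingale differences

$$
\xi_tN'_{t-1}(j_t)+\xi'_tN_{t-1}(j_t)+U_{j_tj_t}\xi_t\xi'_t.
$$

For fixed $j$, the coefficients $U_{j_uj}$ are predictable and equal to $\pm k^{-1/2}$. Hence $N_t(j)$ and $N'_t(j)$ are exactly $N(0,t/k)$. A union bound gives $E\max_jN_t(j)^2\le C(t/k)\log k$, and likewise for $N'_t$. Therefore

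$$
ES^2\le CT^2(\log k)/k.
$$

Integrating (14) over $[-1,1]$ proves the first bound.

For the third bound, condition on $g$, whose law is the same under both priors. Only the means of the $y'_t$ differ, and they differ by $2\delta'(Ug)_{j_t}$. By the chain rule, the Kullback–Leibler divergence averaged over $g$ is at most

$$
2T\delta'^2E\max_j(Ug)_j^2\le CT\delta'^2\log k.
$$

Apply Pinsker's inequality. Conditioning on $g'$ instead proves the second bound. □

### 5.3 Proof of Theorem 3

The three quantities in Lemma 2 satisfy

$$
\frac{T\delta\delta'}{\sqrt k}=\frac{4TL^2}{k^{s+3/2}},\qquad T\delta^2=\frac{4TL^2}{k^{1+2\alpha}},\qquad T\delta'^2=\frac{4TL^2}{k^{1+2\beta}}.
$$

Since $k^\kappa\ge TL^4$, one of these is at most $4/L^2$. Since $\log k\le CL$, the total variation distance in Lemma 2 tends to zero.

Under $\pi_{\pm1}$, the restrictions $|g|^2,|g'|^2\le2k$ hold with probability tending to one. Moreover,

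$$
\frac{g^\top(I+U/2)g'}k=\pm\frac{g^\top Ug+|g|^2/2}k=\pm\frac12+o_P(1),
$$

because $g^\top Ug$ has mean zero and variance $2k$. By (12),

$$
\psi_0=\pm\frac{k^{-s}}{4L^2}\{1+o_P(1)\}.
$$

Choose one of the two priors by a fair coin, and guess which was chosen from the sign of $\psi_n$. By Section 5.2, Lemma 2 and (11), the guess is wrong with probability at least $1/2-o(1)$. Outside an event of vanishing probability, a wrong guess implies

$$
|\psi_n-\psi_0|\ge\frac{k^{-s}}{5L^2}\ge\frac{c\,T^{-s/\kappa}}{L^6}.
$$

The last inequality uses $k\le2(TL^4)^{1/\kappa}$ and $s<\kappa$. The supremum over the model is at least the average over the priors, up to $o(1)$. This proves the theorem. □

### 5.4 Comparison with the cost of learning

The first part of the next result separates inference from learning. The second shows that the diverging factor $b_n$ in Theorem 2 cannot be removed. The proof is in the Appendix.

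**Theorem 4**

*(i) In either model, let $\hat Q$ be any estimator of $Q_0$ constructed with at most $T$ feature evaluations, where $n\le T\le n^2$. Then*

$$
\sup_{P_0\in\mathcal M}P_0\left(\|\hat Q-Q_0\|\ge\frac{c\,T^{-\beta/(2+2\beta)}}{(\log n)^3}\right)\to1.
$$

*(ii) In $\mathcal M(\alpha,\beta)$, no estimator that makes $O(n)$ feature evaluations is efficient.*

In the kernel model, part (i) gives error $T^{-1/6}$ up to logarithms, so accuracy $n^{-1/4}$ requires about $n^{3/2}$ evaluations. Within the budget that suffices for efficient estimation of $\psi_0$, no method learns $Q_0$ at a polynomial rate better than $n^{-5/24}$. In the series model with $3/4<\alpha=\beta<1$, efficient estimation takes essentially linear time, whereas learning at rate $n^{-1/4}$ takes a higher power of $n$.

## 6 Discussion

We have determined the time exponent of efficient estimation of the counterfactual mean in series models and in kernel models with random features. The upper bound is online, while the lower bound allows unrestricted access to past observations. Being online therefore costs at most logarithmic factors in time. For the same reason, efficiency costs at most logarithmic factors more than root-$n$ consistency when $\tau>1$.

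A feature evaluation can also be read as the measurement of one confounder on one subject. Theorem 3 then applies to every adaptive measurement design, and Theorem 2 shows that a schedule fixed in advance is optimal up to logarithms.

The results have limits. We have not matched the logarithmic factors, including those on the boundary $\kappa=2s$. The estimator uses known values of $\alpha$, $\beta$ and $B$. The lower bound is a worst case over feature distributions, so particular dictionaries with local support or fast transforms may admit faster algorithms. Finally, about $n^{5/4}$ exact kernel evaluations suffice for every bounded kernel, but we have proved optimality of this exponent only for feature evaluations.

## Appendix

### Proof of Lemma 1

Write $e_t=\theta_t-\theta^*$. By (7),

$$
e_t=(I-\gamma M)e_{t-1}+\gamma\zeta_t, \tag{15}
$$

where $\zeta_t$ is $\{V_t-A_t\phi(W_t)^\top\theta_{t-1}\}\phi(W_t)$ minus its conditional mean given the past.

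Suppose that $Ee_{t-1}e_{t-1}^\top\preceq qI$ for some $q\ge\Xi^2/k$. The observation $O_t$ is independent of $e_{t-1}$, and $P_0\phi\phi^\top\preceq BM$. Therefore

$$
E\zeta_t\zeta_t^\top\preceq3(1+\Xi^2+Bkq)P_0\phi\phi^\top\preceq12B^2kq\,M. \tag{16}
$$

Since $0\preceq\gamma M\preceq I$, we have $(I-\gamma M)^2\preceq I-\gamma M$. By the choice of $\gamma$,

$$
Ee_te_t^\top\preceq q(I-\gamma M)+\frac{\gamma q}2M\preceq q\left(1-\frac\gamma{2B}\right)I.
$$

Bessel's inequality gives $|\theta^*|^2\le B\theta^{*\top}M\theta^*\le B\|f_0\|^2\le C$. By induction,

$$
Ee_te_t^\top\preceq\max\{\Xi^2/k,\ C\exp(-ct/k)\}\,I.
$$

As $m\ge k^{\kappa-1}$ and $\kappa>2$, the right side is at most $C\Xi^2I/k$ for $t\ge m$. By (16), $E\zeta_t\zeta_t^\top\preceq C\Xi^2M$ for $t>m$.

Summing (15) from $m+1$ to $2m$ gives

$$
M(\bar\theta-\theta^*)=\frac{e_m-e_{2m}}{\gamma m}+\frac1m\sum_{t=m+1}^{2m}\zeta_t.
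$$

The first term has second moment matrix at most $C\Xi^2km^{-2}I\preceq C\Xi^2M/m$, because $k\le m$ and $I\preceq BM$. The second term satisfies the same bound by orthogonality of martingale differences. Multiplying by $M^{-1}$ on both sides proves the lemma. □

### Proof of Theorem 4

(i) Use Sections 5.1 and 5.2 with $g=0$, with $g'$ standard Gaussian, and with $k$ the least power of two such that $k^{2+2\beta}\ge TL^4$. By (11), events concerning the output of the estimator and $g'$ have the same probability under $P$ and $P'$, up to $o(1)$.

Let $T_j$ be the number of measurements at $j$. Given the transcript, the coordinates of $g'$ are independent and normal, with variances $(1+T_j\delta'^2)^{-1}$. These variances sum to at least $k-T\delta'^2=k-o(k)$. By Chebyshev's inequality, every estimator $\hat v$ satisfies

$$
|\hat v-v|\ge k^{-\beta}/2 \tag{17}
$$

with probability tending to one.

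Given $\hat Q$, truncate it to $[-1,1]$ and average it over any auxiliary sign features. Neither step increases its error. It is now a function of $x$, which we set to zero wherever it is undefined. Put

$$
\hat v=L\int x\hat Q(x)\,d\nu_0(x),\qquad \nu_0=N(0,\Sigma_0).
$$

The same formula applied to $u_2$ gives $v/(1+\Gamma_{22})=v+o(k^{-\beta})$. Also $d\nu_0/d\nu\le(1+\Gamma_{22})^{1/2}\le2$. Cauchy–Schwarz, together with $\nu(\mathcal X^c)\le e^{-cL^2}$, yields

$$
|\hat v-v|\le CL\|\hat Q-Q_0\|+o(k^{-\beta}).
$$

With (17), this gives $\|\hat Q-Q_0\|\ge ck^{-\beta}/L\ge cT^{-\beta/(2+2\beta)}L^{-3}$.

(ii) Suppose the estimator makes at most $C_0n$ evaluations, and choose an integer $J\ge4C_0$. Let $X_1=1$, let the other features be independent fair signs, and let $A$ be an independent fair coin. Set $Y=0$ when $A=0$. When $A=1$, let $Y=\pm1$ have conditional mean

$$
Q_0=a(X_2+\cdots+X_{J+1}),\qquad a=(J+1)^{-1-\beta}.
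$$

This distribution belongs to $\mathcal M(\alpha,\beta)$.

Condition on the transcript, on all treatment indicators, and on all data from treated units. The unread features of untreated units remain independent fair signs. Each such feature with index in $\{2,\ldots,J+1\}$ enters $P_nF_0$ with coefficient $a/n$, and their expected number is at least $Jn/2-C_0n\ge Jn/4$. The estimator is determined by the conditioning. Hence $nE(\psi_n-P_nF_0)^2\ge a^2J/4$ for every $n$. □
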